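# Paying Only for the Coordinates That Move: Switching Regret for Linear Bandits over $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switching regret for adversarial linear bandits over the $d$-dimensional $\ell_p$ unit ball, $p\in(1,2]$. Luo, Zhang, Zhao and Zhou (2022) proved an expected regret bound of $\tilde O(\sqrt{dST})$ against comparator sequences with $S$ pieces, for known $S$. We show that $S$ can be replaced by
$$\Phi=1+\sum_t (k_t/d)^{2/q}\le S,$$
where $k_t$ is the number of coordinates that the comparator changes in round $t$ and $q=p/(p-1)$. Against an oblivious adversary, one algorithm that knows neither $S$ nor $\Phi$ has regret $\tilde O(\sqrt{d\Phi T})$, with high probability and for all comparator sequences at once. On the Euclidean ball this is $\tilde O(\sqrt{(d+\sum_t k_t)T})$, which saves a factor of up to $\sqrt d$. If a bound on $\Phi$ is known, the same rate holds against adaptive adversaries. A lower bound shows that the rate is optimal up to logarithmic factors for every fixed $p$, every switch size and every number of switches.

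## 1 Introduction

Switching regret compares a learner with a sequence of actions that changes from time to time. In a linear problem an action has $d$ coordinates, and a change often involves only a few of them. The usual bounds nevertheless charge each change as if the whole action had to be learned again.

The closest work is Luo et al. (2022). For linear bandits over the $\ell_p$ unit ball with $p\in(1,2]$, they combine $T$ base algorithms, one started in each round, and obtain expected regret $\tilde O(\sqrt{dST})$. They assume that $S$ is known and that the adversary is oblivious. Their rate cannot be improved when every switch may change every coordinate. This leaves a question: *what does a switch of only $k$ coordinates cost, and can a learner pay that cost without knowing the number or the sizes of the switches?*

We show that such a switch is worth a $(k/d)^{2/q}$ fraction of a full one. Accordingly, the *effective number of pieces* of a comparator sequence $u=(u_1,\dots,u_T)$ is
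$$\Phi(u)=1+\sum_{t=2}^T\Big(\frac{\|u_t-u_{t-1}\|_0}{d}\Big)^{2/q}.$$
It never exceeds the number $S$ of pieces.

In Section 3 we assume a known bound $\Phi$ on $\Phi(u)$. We obtain regret $O(\sqrt{q\,d\,\Phi T\log(dT/\delta)})$ with probability $1-\delta$, even against an adaptive adversary. Besides replacing $S$ by $\Phi$, this reduces the dependence on $q$ from exponential in Luo et al. (2022) to $\sqrt q$.

In Section 4 we prove our main result. Against an oblivious adversary, regret $\tilde O(\sqrt{q\,d\,\Phi(u)T})$ is attainable for all $u$ simultaneously, with no prior knowledge about $u$. For example, $S\ge d$ switches of one coordinate each cost $\tilde O(\sqrt{d^{1-2/q}ST})$, a factor $d^{1/q}$ below the earlier bound. In Section 5 we give a matching lower bound.

**High-level ideas.** A learner that restarts forgets the coordinates that did not move. We instead keep a distribution over the values of each coordinate, and couple these distributions only through a constraint on their $p$-th moments. If the distributions are spread out, the curvature of the ball pushes their mean into the interior. The distance to the boundary can then be spent on exploration at no cost. We explore along rescaled random sign vectors, so that one observation informs all coordinates.

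For $p<2$, large coordinate values are harder to learn than small ones. We therefore divide the learning rate of the value $a$ by a *price* $(1+d|a|^p)^{2/p-1}$. With these prices the free exploration suffices to control the variance. Moreover, any $k$ coordinates of a point in the ball have total price at most $2d(k/d)^{2/q}$.

**Related work.** The static rate $\tilde O(\sqrt{dT})$ is due to Bubeck et al. (2012) for $p=2$ and to Bubeck et al. (2018) for $p\in(1,2]$. Like them, we explore with probability equal to the distance to the boundary, and our rescaling reflects the local norm of Bubeck et al. (2018). Mayo (2026) proves an anytime high-probability static bound on the Euclidean ball, also using dense exploration and curvature.

Marinov and Zimmert (2021) show that multi-armed bandits cannot adapt to an unknown $S$ against adaptive adversaries. Zhang (2026) shows that they can against oblivious ones. The architecture of Section 4 comes from that paper: a main learner, subroutines on dyadic intervals with random learning rates and a prior that favors the main learner, and a rate that doubles once enough improvement has been collected. We supply a subroutine for $\ell_p$ balls and a high-probability analysis in terms of $\Phi$. Rumi et al. (2026) adapt to an unknown $S$ in unconstrained linear bandits, and we use their device of sending zero feedback to the algorithms that are not selected. None of these bounds improves when switches are sparse. With full information, sparse structure in the comparator sequence is exploited by Zhang, Cutkosky and Paschalidis (2023).

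Our update combines several known tools: entropic projection of component weights (Koolen et al., 2010), weighted entropy (Bubeck et al., 2017; Chen et al., 2021), fixed share (Herbster and Warmuth, 1998), random sign perturbations (Spall, 1992), and negatively biased loss estimates (Auer et al., 2002; Luo et al., 2022). The lower bound is in the spirit of the limits on adaptive sensing of Arias-Castro et al. (2013).

## 2 Problem Setup and Notations

**Problem setup.** Fix $p\in(1,2]$, $q=p/(p-1)\ge2$, a horizon $T\ge2$, and $\mathcal X=\{x\in\mathbb R^d:\|x\|_p\le1\}$. In round $t$ the learner plays $x_t\in\mathcal X$ and sees only the number $\langle\ell_t,x_t\rangle$, where $\|\ell_t\|_q\le1$. An *oblivious* adversary fixes all $\ell_t$ in advance. An *adaptive* adversary may choose $\ell_t$ using the rounds before $t$.

For $u\in\mathcal X^T$ and an interval $I=[t_1,t_2]$ of rounds, let
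$$\mathrm{Reg}_I(u)=\sum_{t\in I}\langle\ell_t,x_t-u_t\rangle,\qquad \Phi_I(u)=1+\sum_{t=t_1+1}^{t_2}\Big(\frac{\|u_t-u_{t-1}\|_0}{d}\Big)^{2/q}.$$
We omit the subscript when $I=[T]$. Every algorithm has $\mathrm{Reg}(u)\le2T$.

**Notations.** We write $\|v\|_0$ for the number of nonzero entries of $v$ and $e_j$ for the $j$-th basis vector. The symbol $\mathbb E_t$ denotes expectation given everything that precedes the learner's draws in round $t$, including $\ell_t$. Let $\mathrm{clip}(y)=\max\{-1,\min\{1,y\}\}$. For a confidence level $\delta\in(0,1)$, set
$$L=5\log(2dT/\delta)\ge6,\qquad \kappa=\frac2p-1=1-\frac2q\in[0,1).$$
We call an adapted sequence $(\zeta_t)$ *tame* if $\mathbb E_te^{\zeta_t}\le1$ for all $t$. The notation $\tilde O$ hides logarithmic factors and, in informal statements, constants depending on $p$.

## 3 Tracking Coordinates Separately: A Recipe

The algorithm of this section has a learning rate $\eta\in[1/T,\,1/(16q)]$. At the start of each round it also receives an *anchor* $z_t\in\mathcal X$, a suggested action that it may follow. Anchors are needed in Section 4. When the algorithm runs alone, $z_t=0$.

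**Step 1. Lift the ball.** Let $N=\lceil d/\eta\rceil$ and $\mathcal G=\{-1,-1+1/N,\dots,1\}$. The *components* are the pairs $(j,a)\in[d]\times\mathcal G$, meaning that coordinate $j$ takes the value $a$, and one more component $\star$ for the anchor. There are $M\le3d^2T$ components. The weights live in
$$\Omega=\Big\{\mu\ge0:\ \mu_\star+\sum_a\mu_{j,a}=1\ \ \forall j,\quad \mu_\star+\sum_{j,a}\mu_{j,a}|a|^p\le1\Big\}.$$
The mean of $\mu$ with anchor $z$ is $m(\mu,z)=\mu_\star z+\sum_{j,a}\mu_{j,a}\,ae_j$. It lies in $\mathcal X$ by Jensen's inequality.

For $x\in\mathcal X\cap\mathcal G^d$, let $\nu^x\in\Omega$ be the indicator vector of $\{(j,x_j):j\in[d]\}$. Let $\nu^\star\in\Omega$ be the indicator vector of $\star$. Finally, let $\mu^\circ\in\Omega$ be the average of the $M$ vectors $\nu^\star$ and $\nu^{ae_j}$. All its entries are at least $1/M$.

**Step 2. Price the components.** Define
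$$c(a)=(1+d|a|^p)^\kappa,\qquad c_{j,a}=c(a),\qquad c_\star=2d.$$
We run mirror descent with the weighted relative entropy
$$D(\nu,\mu)=\sum_ic_i\Big(\nu_i\log\frac{\nu_i}{\mu_i}-\nu_i+\mu_i\Big),$$
where $i$ ranges over the components.

**Step 3. Estimate and bias the losses.** Each component is charged the estimated loss of its deviation from the current mean. We clip this charge and subtract a bound on its second moment. The resulting estimation errors form a tame sequence for each component. A union bound over components and starting times then covers all comparator sequences.

> **Algorithm 1** (learning rate $\eta$).
> Set $\beta=\eta^2/d$ and $\mu_1=(1-\beta)\nu^\star+\beta\mu^\circ$. In round $t$:
>
> 1. Receive $z_t$. Set $m_t=m(\mu_t,z_t)$, $\gamma_t=\max\{\eta,1-\|m_t\|_p\}$ and $\sigma_{t,j}=(|m_{t,j}|^p+1/d)^{\kappa/2}$.
> 2. Independently draw $\xi_t\sim\mathrm{Ber}(\gamma_t)$ and a uniform $\omega_t\in\{\pm1\}^d$. If $\xi_t=0$, play $x_t=m_t/\|m_t\|_p$. Otherwise play $x_t=(\sigma_{t,j}\omega_{t,j})_j/\|\sigma_t\|_p$.
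> 3. Set $\hat\ell_{t,j}=\xi_t\|\sigma_t\|_p\langle\ell_t,x_t\rangle\,\omega_{t,j}/(\gamma_t\sigma_{t,j})$.
> 4. Set $v_{t,(j,a)}=(a-m_{t,j})e_j$ and $v_{t,\star}=z_t-m_t$. For every component $i$, set
> $$r_{t,i}=\sum_j\frac{|(v_{t,i})_j|}{\sigma_{t,j}},\quad y_{t,i}=\frac{\eta\langle\hat\ell_t,v_{t,i}\rangle}{c_i},\quad b_{t,i}=\frac{2\eta^2r_{t,i}^2}{\gamma_tc_i^2},\quad g_{t,i}=\mathrm{clip}(y_{t,i})-b_{t,i}.$$
> 5. Set $\mu'_{t,i}=\mu_{t,i}e^{-g_{t,i}}$, $\ \tilde\mu_t=\arg\min_{\mu\in\Omega}D(\mu,\mu'_t)$ and $\mu_{t+1}=(1-\beta)\tilde\mu_t+\beta\mu^\circ$.

If $m_t=0$ then $\gamma_t=1$, so line 2 is well defined. The following guarantee is proved in Appendix A.

**Theorem 1.** *Let $\Phi\ge1$ and $T\ge64qdL\Phi$. Run Algorithm 1 with zero anchors and $\eta=\sqrt{dL\Phi/(4qT)}$. Against any adaptive adversary, with probability at least $1-\delta$, every $u\in\mathcal X^T$ with $\Phi(u)\le\Phi$ satisfies*
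$$\mathrm{Reg}(u)\le31\sqrt{q\,d\,\Phi\,T\,L}.$$

For $T<64qdL\Phi$ the right side exceeds $2T$, so any algorithm meets the bound. Taking $\Phi=S$ and $\delta=1/T$ recovers the main theorem of Luo et al. (2022).

## 4 Switching Regret without Prior Knowledge

We now remove the need to know $\Phi$, using the architecture of Zhang (2026). Let
$$K=288qdL,\qquad H=\lfloor\log_2T\rfloor+1.$$
We assume $T\ge K$, since otherwise Theorem 2 below holds for any algorithm.

**Base algorithm overview.** For a *rate* $\varepsilon\in[\sqrt{K/T},1]$, let $\mathcal B(\varepsilon)$ be Algorithm 1 with $\eta=\varepsilon/(32q)$, which lies in $[1/T,1/(16q)]$. We use two of its properties. Its regret on any interval $I$ is at most $\varepsilon|I|+K\Phi_I(u)/\varepsilon$. Relative to its anchors it loses only $\varepsilon$ per round, up to a tame error. The second property lets us start many copies without paying $K/\varepsilon$ for each.

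**Meta algorithm overview.** Time is divided into epochs. In each epoch a main copy $\mathcal B(\varepsilon)$ supplies the anchors for faster copies that run on dyadic blocks. If the main copy falls far behind some comparator, the faster copies gain a detectable amount over it. The rate then doubles, and the gain pays for the higher rate.

> **Algorithm 2.** The first epoch has rate $\varepsilon=\sqrt{K/T}$. An epoch with rate $\varepsilon$ and first round $\tau$ runs as follows, with fresh randomness and $R=\varepsilon T$.
>
> 1. Start a main copy $\mathcal B(\varepsilon)$ with zero anchors. Call the action it proposes in round $t$ $z_t$.
> 2. For $h=0,\dots,H-1$, the *blocks of level $h$* are the intervals $[\tau+n2^h,\ \tau+(n+1)2^h-1]\subseteq[T]$, $n\ge0$. Each block $B$ independently draws $\varepsilon_B=2^i\varepsilon$ with probability $2^{-i}$, $i\ge1$. It is *active* if $\varepsilon_B\le1$ and $\varepsilon_B|B|\le R$.
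> 3. On each active block $B$, run a fresh copy $\mathcal B(\varepsilon_B)$ with anchors $z_t$. Let $x_t^h$ be the proposal of the level-$h$ copy running in round $t$, or $z_t$ if there is none. Let $x_t^{\rm main}=z_t$.
> 4. In round $t$, independently draw $h_t$, equal to "main" with probability $1/2$ and to each level with probability $1/(2H)$. Play $x_t=x_t^{h_t}$. The selected copy, if any, receives the feedback $\langle\ell_t,x_t\rangle$. All other running copies receive the feedback $0$.
> 5. Let $\hat G_t=\sum_{s=\tau}^t\chi_s\langle\ell_s,x_s\rangle$, where $\chi_s=1$ if $h_s=\text{main}$ and $\chi_s=-1$ otherwise. If $\hat G_t\ge3L^2R$, end the epoch and start the next one with rate $2\varepsilon$.

Since $\hat G_t\le T$, the test in line 5 can succeed only if $\varepsilon\le1/(3L^2)$. Hence every epoch has rate at most $1$, and there are at most $H$ epochs.

The comparator need not be constant on the blocks used in the analysis, and it may even move in every round. We cut time into at most $\Phi(u)$ intervals with $\Phi_I(u)\le2$ and let Algorithm 1 track the movement inside each of them. This gives our main result, proved in Appendix B.

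**Theorem 2.** *Algorithm 2 uses only $p,d,T$ and $\delta$. Against any oblivious adversary, with probability at least $1-\delta$, every $u\in\mathcal X^T$ satisfies*
$$\mathrm{Reg}(u)\le336\,L^{9/2}\sqrt{q\,d\,T\Big(1+\sum_{t=2}^T\big(\|u_t-u_{t-1}\|_0/d\big)^{2/q}\Big)}.$$

## 5 A Matching Lower Bound

The weight $(k/d)^{2/q}$ cannot be improved, even for a learner that knows the number and the size of the switches.

**Theorem 3.** *Let $1\le k\le d$ and $1\le S\le T$ be integers. For every algorithm there are a fixed loss sequence and a fixed $u\in\mathcal X^T$ with at most $S-1$ switches, each changing at most $k$ coordinates, such that*
$$\mathbb E[\mathrm{Reg}(u)]\ge\frac{8^{-q}}{400}\min\Big\{T,\ \sqrt{dT\big(1+(S-1)(k/d)^{2/q}\big)}\Big\}.$$

The proof, in Appendix C, hides a $k$-sparse signal in bounded noise spread over all coordinates. For fixed $p$, Theorems 1 and 3 determine the minimax expected regret of this comparator class up to a factor $O(\sqrt{\log(dT)})$, for all $d,k,S$ and $T$.

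## 6 Conclusion and Discussions

On the $\ell_p$ ball, a switch of $k$ coordinates counts as $(k/d)^{2/q}$ of a full switch. Against an oblivious adversary, the resulting rate needs no knowledge of the comparator. The saving is largest on the Euclidean ball and disappears as $p\to1$.

Some gaps remain. We have not optimized the logarithmic factor in Theorem 2, and our upper and lower bounds differ in their dependence on $q$. Also, Algorithm 1 performs an entropic projection over $O(d^2T)$ variables in each round, and we do not know whether time nearly linear in $d$ suffices.

## Appendix A. Omitted Details for Section 3

Throughout this appendix, Algorithm 1 runs for at most $T$ rounds with $\eta\in[1/T,1/(16q)]$. Both $\ell_t$ and $z_t$ are determined before its draws in round $t$. We drop the index $t$ when discussing a single round.

### A.1 Bounding the Prices

**Lemma 4.** *(a) For $x\in\mathcal X$ and $J\subseteq[d]$, $\ \sum_{j\in J}c(x_j)\le2d(|J|/d)^{2/q}$. (b) For $\mu\in\Omega$, $\ \sum_ic_i\mu_i\le2d$.*

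*Proof.* Let $k=|J|\ge1$. By concavity, the sum in (a) is at most
$$k(1+d/k)^\kappa\le k(2d/k)^\kappa\le2d(k/d)^{1-\kappa}.$$
For (b), the bound $c(a)\le1+d|a|^p$ and the constraints of $\Omega$ give $\sum_{j,a}c(a)\mu_{j,a}\le2d(1-\mu_\star)$. The anchor adds $2d\mu_\star$. ∎

### A.2 Properties of the Loss Estimator

Let $Z=\sum_j\sigma_j\omega_j\ell_j$, so that $\hat\ell_j=\xi Z\omega_j/(\gamma\sigma_j)$.

**Lemma 5.** *We have $\mathbb E_t\hat\ell=\ell$ and $|y_i|\le\eta\xi|Z|r_i/(\gamma c_i)$. Moreover, $\mathbb E_ty_i^2\le b_i$, and $\mathbb E_te^{\lambda Z^2}\le1+4\lambda$ for $0\le\lambda\le1/8$.*

*Proof.* The first claim follows from $\mathbb E_t[Z\omega_j]=\sigma_j\ell_j$, and the second from the triangle inequality. Since $\kappa+2/q=1$, Hölder's inequality gives
$$\mathbb E_tZ^2=\sum_j\sigma_j^2\ell_j^2\le\big(\|m\|_p^p+1\big)^\kappa\|\ell\|_q^2\le2 .$$
Together with $\mathbb E_t\xi=\gamma$, this proves the third claim. It also gives $\mathbb E_te^{sZ}\le e^{s^2}$ for real $s$, as $Z$ is a Rademacher sum. With an independent standard Gaussian $W$,
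$$\mathbb E_te^{\lambda Z^2}=\mathbb E_te^{\sqrt{2\lambda}WZ}\le\mathbb Ee^{2\lambda W^2}=(1-4\lambda)^{-1/2}\le1+4\lambda.\qquad∎$$

The next lemma shows that the exploration probability is large enough to control the variance.

**Lemma 6.** *We have $r_i\le2c_i$ for every component $i$, and $\sum_i\mu_ir_i^2/c_i\le2q\gamma$.*

*Proof.* For $a\in[-1,1]$, let $\rho_j(a)=(a-m_j)^2/(c(a)\sigma_j^2)$ and $w=\max\{|a|,|m_j|\}$. Then
$$c(a)\sigma_j^2=\big[(1+d|a|^p)(|m_j|^p+1/d)\big]^\kappa\ge w^{p\kappa}=w^{2-p}.$$
The function $f(a)=|a|^p$ has an absolutely continuous derivative, and $f''\ge p(p-1)w^{p-2}$ almost everywhere on $[-w,w]$. Therefore
$$\rho_j(a)\le4w^p,\qquad \rho_j(a)\le\frac2{p(p-1)}\big(f(a)-f(m_j)-f'(m_j)(a-m_j)\big).\tag{1}$$
Both inequalities are trivial when $w=0$.

By definition $r_{j,a}^2/c_{j,a}=\rho_j(a)\le4$. By Cauchy–Schwarz and Lemma 4(a),
$$\frac{r_\star^2}{c_\star}\le\frac{\sum_jc(z_j)}{2d}\sum_j\rho_j(z_j)\le\sum_j\rho_j(z_j)\le8.$$
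Since $c_{j,a}\ge1$ and $c_\star\ge2$, the first claim follows.

For each $j$, the distribution with mass $\mu_{j,a}$ at $a$ and mass $\mu_\star$ at $z_j$ has mean $m_j$. Average the second inequality of (1) over this distribution and sum over $j$. The linear terms vanish, leaving
$$\sum_i\frac{\mu_ir_i^2}{c_i}\le\frac2{p(p-1)}\Big(\sum_{j,a}\mu_{j,a}|a|^p+\mu_\star\|z\|_p^p-\|m\|_p^p\Big)\le\frac{2(1-\|m\|_p^p)}{p(p-1)}.$$
Finally, $1-\|m\|_p^p\le p(1-\|m\|_p)\le p\gamma$ and $1/(p-1)\le q$. ∎

### A.3 Regret Decomposition

Define the potential $F(\nu,\mu)=\sum_ic_i\big(\nu_i\log(1/\mu_i)+\mu_i\big)$. It differs from $D(\nu,\mu)$ by a function of $\nu$ alone.

**Lemma 7.** *There are tame sequences $(\zeta'_t)$, $(\zeta''_t)$ and, for each component $i$, $(\zeta_{t,i})$ such that for all $t$ and all $\nu\in\Omega$,*
$$\eta\langle\ell_t,x_t-m(\nu,z_t)\rangle\le F(\nu,\mu_t)-F(\nu,\mu_{t+1})+28q\eta^2+\zeta'_t+\zeta''_t+\sum_ic_i\nu_i\zeta_{t,i}.$$

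*Proof.* Define
$$\zeta_i=g_i-\mathbb E_ty_i,\qquad \zeta'=2q\eta^2\xi Z^2/\gamma-8q\eta^2,\qquad \zeta''=\eta\langle\ell,x-m\rangle-2\eta^2 .$$

*Tameness.* For every real $y$ we have $e^{\mathrm{clip}(y)}\le1+y+y^2$. This is standard for $|y|\le1$ and immediate otherwise. By Lemma 5,
$$\mathbb E_te^{g_i}\le e^{-b_i}(1+\mathbb E_ty_i+b_i)\le e^{\mathbb E_ty_i},$$
so $\zeta_i$ is tame. Next, $\lambda=2q\eta^2/\gamma\le2q\eta\le1/8$. Lemma 5 gives $\mathbb E_te^{\lambda\xi Z^2}\le1+4\lambda\gamma\le e^{8q\eta^2}$, so $\zeta'$ is tame. Finally, $\|\mathbb E_tx-m\|_p=|1-\gamma-\|m\|_p|\le\eta$ and $|\langle\ell,x\rangle|\le1$, so $\zeta''$ is tame by Hoeffding's lemma.

*The multiplicative step.* The equality constraints of $\Omega$ give $\sum_i\nu_iv_i=m(\nu,z)-m$. Hence
$$\sum_ic_i\mu_iy_i=0,\qquad \sum_ic_i\nu_ig_i=\eta\langle\ell,m(\nu,z)-m\rangle+\sum_ic_i\nu_i\zeta_i.\tag{2}$$
By Lemma 6, $b_i\le8\eta^2/\gamma\le8\eta\le1/4$. Thus
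$$e^{-g_i}\le e^{\mathrm{clip}(-y_i)}+e\,(e^{b_i}-1)\le1-y_i+y_i^2+4b_i.$$
Using (2) and Lemmas 5 and 6,
$$\sum_ic_i\mu_i(e^{-g_i}-1)\le\eta^2\Big(\frac{\xi Z^2}{\gamma^2}+\frac8\gamma\Big)\sum_i\frac{\mu_ir_i^2}{c_i}\le\zeta'+24q\eta^2.$$
Since $F(\nu,\mu')-F(\nu,\mu)=\sum_ic_i\nu_ig_i+\sum_ic_i\mu_i(e^{-g_i}-1)$, we obtain
$$F(\nu,\mu')-F(\nu,\mu)\le\eta\langle\ell,m(\nu,z)-m\rangle+\sum_ic_i\nu_i\zeta_i+\zeta'+24q\eta^2.\tag{3}$$

*Projection and mixing.* The Pythagorean inequality for Bregman projections gives $F(\nu,\tilde\mu)\le F(\nu,\mu')$. By Lemma 4(b),
$$F(\nu,\mu_{t+1})\le F(\nu,\tilde\mu)+2d\log\frac1{1-\beta}+2d\beta\le F(\nu,\tilde\mu)+6\eta^2.$$
Combine these with (3) and with $\eta\langle\ell,x-m\rangle=\zeta''+2\eta^2$. The claim follows because $24q+8\le28q$. ∎

### A.4 Bounding the Regret against Comparators and Anchors

**Lemma 8.** *With probability at least $1-4d^2T^2e^{-L}$, for all intervals $I$ and all comparator sequences $u$,*
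$$\mathrm{Reg}_I(u)\le30q\eta|I|+\frac{8dL\,\Phi_I(u)}\eta.$$

*Proof.* Apply Lemma 12(a) to the $M+2$ sequences of Lemma 7 and to every starting round. With the stated probability, each of these sequences has sum at most $L$ on every interval. We work on this event.

Fix $I$ and $u$. Round each coordinate of $u_t$ toward zero to get $\bar u_t\in\mathcal X\cap\mathcal G^d$, so that $\|u_t-\bar u_t\|_p\le d/N\le\eta$. For each $j$, split $I$ into maximal *runs* on which $u_{t,j}$ is constant. Each run corresponds to a single component $(j,\bar u_{t,j})$, and we give the run that component's price. Exactly $d$ runs start in the first round of $I$, and $\|u_t-u_{t-1}\|_0$ runs start in each later round $t$. By Lemma 4(a), the total price of all runs is at most $2d\Phi_I(u)$.

Now sum Lemma 7 over $t\in I$ with $\nu=\nu^{\bar u_t}$. The terms are bounded as follows.

- On a run $[t_1,t_2]$ with component $i$, the logarithmic part of $F$ telescopes to $c_i\log(\mu_{t_2+1,i}/\mu_{t_1,i})$. This is at most $c_iL$, because all weights lie between $\beta/M\ge1/(3d^3T^3)\ge e^{-L}$ and $1$.
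- On the same run, $c_i\sum_t\zeta_{t,i}\le c_iL$.
- The linear part of $F$ telescopes over $I$ to at most $2d$, by Lemma 4(b).
- The terms $\zeta'_t+\zeta''_t$ sum to at most $2L$.

Adding the rounding error gives
$$\eta\,\mathrm{Reg}_I(u)\le4dL\Phi_I(u)+2d+2L+(28q+1)\eta^2|I|,$$
which implies the claim. ∎

**Lemma 9.** *There is a tame sequence $(\zeta^\circ_t)$ such that for every $n\ge1$,*
$$\sum_{t\le n}\langle\ell_t,x_t-z_t\rangle\le30q\eta n+\frac{4d}\eta\sum_{t\le n}\zeta_t^\circ.$$

*Proof.* Let $\zeta_t^\circ=(\zeta'_t+\zeta''_t+2d\zeta_{t,\star})/(4d)$, which is tame by Lemma 12(b). Sum Lemma 7 with $\nu=\nu^\star$. For every $\mu$ we have $F(\nu^\star,\mu)\ge2d(\log(1/\mu_\star)+\mu_\star)\ge2d$. On the other hand, $F(\nu^\star,\mu_1)\le2d\log\frac1{1-\beta}+2d\le2d+4\eta^2$. So the potentials contribute at most $4\eta^2\le2q\eta^2n$. ∎

### A.5 Proof of Theorem 1

The assumption $T\ge64qdL\Phi$ gives $\eta\le1/(16q)$. It also gives $4q\le T$, and hence $\eta\ge1/T$. Apply Lemma 8 with $I=[T]$. The failure probability is at most $\delta$, and the two terms are at most $15\sqrt{qd\Phi TL}$ and $16\sqrt{qd\Phi TL}$. ∎

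## Appendix B. Omitted Details for Section 4

### B.1 Regret Decomposition

Fix the loss sequence, a number $\Phi\ge1$, and a deterministic $u$ with $\Phi(u)\le\Phi$. Let $\varepsilon^*$ be the smallest number of the form $2^i\sqrt{K/T}$, $i\ge0$, that is at least $\sqrt{K\Phi/T}$. Then
$$K\Phi/\varepsilon^*\le\varepsilon^*T\le2\sqrt{K\Phi T}.\tag{4}$$

Consider an epoch with first round $\tau$ and rate $\varepsilon$, and condition on the history before it. For the analysis, let it continue until round $T$, ignoring the test in line 5. The actual epoch is an initial segment of this extended one. Define
$$A(I)=\sum_{s\in I}\langle\ell_s,z_s-u_s\rangle,\qquad A_t=A([\tau,t]),\qquad G_t=\sum_{s=\tau}^t\langle\ell_s,z_s-x_s\rangle.$$
Here $A_t$ is the regret of the main copy's proposals and $G_t$ is the gain over them, so
$$\mathrm{Reg}_{[\tau,t]}(u)=A_t-G_t.$$
We will repeatedly use $K/\varepsilon\le R$, $\ R\ge\sqrt{KT}$ and $H\le L/2$.

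### B.2 Bounding the Regret and the Gain in One Epoch

**Lemma 10.** *Suppose $\varepsilon^*\le1$. With probability at least $1-20d^2T^3e^{-L}$, the following hold for all $t\in[\tau,T]$.*

*(a) $|\hat G_t-G_t|\le R$.*

*(b) If $\varepsilon\ge\varepsilon^*$, then $A_t\le4R$.*

*(c) $G_t\ge-L^2R$.*

*(d) If $\varepsilon<\varepsilon^*$ and $t$ is the first round with $A_t\ge11L^3\varepsilon^*T$, then $\hat G_t\ge3L^2R$.*

*Proof.* For $h\in\{\text{main},0,\dots,H-1\}$, let $\pi_h=\Pr(h_t=h)$ and $\ell_t^h=\mathbf 1\{h_t=h\}\ell_t$. A copy with index $h$ receives exactly the bandit feedback for the losses $\ell^h_t$.

Let $\mathcal H$ be the $\sigma$-field generated by all the $h_t$ and all draws of the main copy. Because the losses are fixed, every $z_t$ is $\mathcal H$-measurable. The rates $\varepsilon_B$ are independent of $\mathcal H$. Given the $h_t$, the main copy faces fixed losses. Given $\mathcal H$ and the rates, each block copy faces fixed losses and anchors. So Lemmas 8 and 9 apply under these conditionings.

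*Part (a).* Checking the two values of $\chi_s$ shows that $\hat G_t-G_t=\sum_{s=\tau}^t\chi_s\langle\ell_s,z_s\rangle$. This is a martingale with increments in $[-1,1]$. By the maximal Azuma–Hoeffding inequality, its absolute value stays below $\sqrt{2TL}\le R$, except with probability $2e^{-L}$.

*Part (b).* The proposal $z_t$ is determined before $h_t$ is drawn. By Azuma–Hoeffding, except with probability $(H+1)T^2e^{-L}$, all $h$ and all intervals $I\subseteq[\tau,T]$ satisfy
$$\sum_{t\in I}\langle\ell_t^h,z_t-u_t\rangle\ge\pi_hA(I)-\sqrt{2|I|L}.$$
There are at most $3T$ copies, so Lemma 8 holds for all of them except with probability $12d^2T^3e^{-L}$. For a copy with rate $\varepsilon'=32q\eta$, the inequality $\sqrt{2|I|L}\le\eta|I|+L/\eta$ gives
$$30q\eta|I|+8dL\Phi_I(u)/\eta+\sqrt{2|I|L}\le\varepsilon'|I|+K\Phi_I(u)/\varepsilon'.$$
For the main copy we conclude that
$$A(I)\le2\varepsilon|I|+2K\Phi_I(u)/\varepsilon\qquad\text{for all intervals }I\subseteq[\tau,T].\tag{5}$$
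Together with (4), this proves (b).

We record the corresponding bound for block copies. For an active block $B$ of level $h$, let
$$G_B(t)=\sum_{s\in B,\,s\le t}\langle\ell_s^h,z_s-x_s^h\rangle,$$
so that $G_t=\sum_{B\text{ active}}G_B(t)$. On the same events, for $t\ge\max B$,
$$G_B(t)\ge\frac{A(B)}{2H}-\varepsilon_B|B|-\frac{K\Phi_B(u)}{\varepsilon_B}.\tag{6}$$

*Part (c).* The variables $\varepsilon_B|B|\mathbf 1\{B\text{ active}\}$ are independent and lie in $[0,R]$. At most $H$ possible values of $\varepsilon_B$ are at most $1$, and each contributes at most $\varepsilon|B|$ to the mean. So the means sum to at most $H^2R$. By Lemma 12(c), except with probability $e^{-L}$,
$$\sum_{B\text{ active}}\varepsilon_B|B|+HR\le(2H^2+L+H)R\le L^2R.\tag{7}$$

Let $\mathcal N$ be any family of active blocks that is determined by $\mathcal H$ and the rates, and condition on both. By Lemma 9,
$$G_B(t)\ge-\varepsilon_B|B|-\frac{128qd}{\varepsilon}\sum_{s\in B,\,s\le t}\frac\varepsilon{\varepsilon_B}\zeta^\circ_{B,s},$$
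where $\zeta^\circ_B$ is the tame sequence of the copy on $B$. Fix a level. Its blocks are disjoint, and the sequence equal to $(\varepsilon/\varepsilon_B)\zeta^\circ_{B,s}$ on its blocks $B\in\mathcal N$ and to $0$ elsewhere is tame by Lemma 12(b). We have $128qdL/\varepsilon\le R$. So Lemma 12(a), applied once per level, shows that except with probability $He^{-L}$,
$$\sum_{B\in\mathcal N}G_B(t)\ge-\sum_{B\in\mathcal N}\varepsilon_B|B|-HR\qquad\text{for all }t.\tag{8}$$
Taking $\mathcal N$ to be all active blocks and using (7) proves (c).

*Part (d).* Let $\varepsilon<\varepsilon^*$ and condition on $\mathcal H$. This determines whether (5) holds and whether the round $t$ in (d) exists, and it determines $t$. Assume that (5) holds and that $t$ exists.

We first partition $[\tau,t]$ into blocks. From left to right, cut it into maximal intervals $I$ with $\Phi_I(u)\le2$. For each such interval $[t_1,t_2]$ except the last, the rounds $t_1+1,\dots,t_2+1$ contribute more than $1$ to $\Phi(u)$. These sets of rounds are disjoint, so there are at most $\Phi$ intervals. Each interval is a disjoint union of at most $2H$ blocks. Let $n^*$ be the largest power of two not exceeding $R/\varepsilon^*\ge1$, and split every longer block into blocks of length $n^*$. This produces at most $T/n^*\le2\varepsilon^*/\varepsilon$ new blocks. The resulting partition $\mathcal P$ satisfies
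$$|\mathcal P|\le2H\Phi+2\varepsilon^*/\varepsilon,\qquad \Phi_B(u)\le2\ \text{ and }\ \varepsilon^*|B|\le R\quad\text{for all }B\in\mathcal P.$$

For $B\in\mathcal P$, set $w_B=\max\{0,\ A(B)/(2H)-2K/\varepsilon^*\}$. By (5), $A(B)\le6R$, so $w_B\le3R$. By (4),
$$\sum_{B\in\mathcal P}w_B\ge\frac{A_t}{2H}-\frac{4HK\Phi}{\varepsilon^*}-\frac{4K}\varepsilon\ge(11L^2-2L-4)\varepsilon^*T\ge10L^2\varepsilon^*T.$$
Call $B\in\mathcal P$ *lucky* if $w_B>0$ and $\varepsilon_B=\varepsilon^*$. The events $\{\varepsilon_B=\varepsilon^*\}$ are independent and have probability $\varepsilon/\varepsilon^*$. By Lemma 12(c), except with probability $e^{-L}$,
$$\sum_{B\text{ lucky}}w_B\ge\frac\varepsilon{2\varepsilon^*}\cdot10L^2\varepsilon^*T-3RL=(5L^2-3L)R.$$
A lucky block is active, and (6) gives $G_B(t)\ge w_B-\varepsilon_B|B|$. Apply (8) to the active blocks that are not lucky, and then use (7) and (a). This yields
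$$\hat G_t\ge G_t-R\ge(5L^2-3L-L^2-1)R\ge3L^2R.$$

The failure probabilities sum to at most $\big(12d^2T^3+(H+1)T^2+2H+4\big)e^{-L}\le20d^2T^3e^{-L}$. ∎

### B.3 Proof of Theorem 2

We first show that, for the fixed pair $(u,\Phi)$, with probability at least $1-20d^2T^4e^{-L}$,
$$\mathrm{Reg}(u)\le7L^4\varepsilon^*T\le14L^4\sqrt{K\Phi T}.\tag{9}$$
This is trivial if $\varepsilon^*>1$. Otherwise, with the stated probability, Lemma 10 holds in each of the at most $H\le T$ epochs.

Consider an epoch with $\varepsilon<\varepsilon^*$. By (d), it ends no later than the first round in which $A_t$ reaches $11L^3\varepsilon^*T$. By (c), its regret is at most
$$11L^3\varepsilon^*T+2+L^2R\le12L^3\varepsilon^*T.$$
All such epochs together contribute at most $6L^4\varepsilon^*T$.

Now consider the epochs with $\varepsilon\ge\varepsilon^*$, if there are any. One that is followed by another epoch ends with $G_t\ge(3L^2-1)R$, by (a). By (b), its regret is at most $(5-3L^2)R<0$. The final epoch has regret at most $(4+L^2)R$, by (b) and (c). There are two cases.

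- If the final rate is $\varepsilon^*$, this is at most $L^4\varepsilon^*T$.
- Otherwise the preceding epoch has rate $\varepsilon/2\ge\varepsilon^*$. The two together contribute at most $(4+L^2)R+(5-3L^2)R/2\le0$.

This proves (9).

Finally, for each integer $\Phi\in[T]$, let $u^\Phi$ minimize $\sum_t\langle\ell_t,u_t\rangle$ over $\{u\in\mathcal X^T:\Phi(u)\le\Phi\}$. This set is compact because $\|\cdot\|_0$ is lower semicontinuous. The minimizer is deterministic because the adversary is oblivious. So (9) holds for all $T$ pairs $(u^\Phi,\Phi)$, except with probability $20d^2T^5e^{-L}\le\delta$. For an arbitrary $u$, take $\Phi=\lceil\Phi(u)\rceil\le2\Phi(u)$. Then
$$\mathrm{Reg}(u)\le\mathrm{Reg}(u^\Phi)\le14L^4\sqrt{2K\Phi(u)T}=336L^{9/2}\sqrt{qd\Phi(u)T}.\qquad∎$$

## Appendix C. Omitted Details for Section 5

Let $d_k=d(k/d)^{2/q}$. We write $\mathrm{TV}$ for total variation distance and $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for squared Hellinger distance. We use three standard facts: $\mathsf h^2$ does not increase under measurable maps, it is subadditive over product measures, and $\mathrm{TV}\le\sqrt{2\mathsf h^2}$.

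### C.1 Lower Bound for One Sparse Comparator

**Lemma 11.** *For $1\le k\le d$ and $n\ge1$, there is a distribution over $(u,\ell_1,\dots,\ell_n)$ with $u\in\mathcal X$, $\|u\|_0\le k$ and $\|\ell_t\|_q\le1$, under which every algorithm satisfies*
$$\mathbb E\sum_{t=1}^n\langle\ell_t,x_t-u\rangle\ge\frac{8^{-q}}{72}\min\{n,\sqrt{d_kn}\}.$$

*Proof.* By conditioning on its random seed, we may assume the algorithm is deterministic.

*Construction.* Take $k$ disjoint groups of $w=\lfloor d/k\rfloor\ge d/(2k)$ coordinates each. Draw $\theta\in\{0,\pm1\}^d$, zero outside the groups, independently on each group. With probability $1/2$ it vanishes on the group. Otherwise it has one nonzero entry there, with uniform position and sign.

Let $\phi(s)=\cos(\pi s/2)\mathbf 1\{|s|\le1\}$. Let the vectors $W_t\in[-1,1]^d$ have entries with density $\phi^2$, independent of each other and of $\theta$. Set
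$$\Delta=\frac{8^{-q}}{18}\min\Big\{1,\sqrt{\frac{d_k}n}\Big\},\qquad u=k^{-1/p}\theta,\qquad \ell_t=-\Delta k^{-1/q}\theta+\tfrac12d^{-1/q}W_t.$$
The norm and sparsity constraints hold surely, and $\mathbb E\langle\ell_t,u\rangle=-\Delta/2$.

*Reduction to testing.* Let $\bar\theta$ be the conditional mean of $\theta$ given all $n$ observations. The action $x_t$ is a function of the observations and is independent of $W_t$. Using $|\bar\theta_j|\le1$ and the inequalities of Hölder and Jensen,
$$\mathbb E\langle\ell_t,x_t\rangle=-\Delta k^{-1/q}\,\mathbb E\langle\bar\theta,x_t\rangle\ge-\Delta\big(\mathbb E\|\bar\theta\|_1/k\big)^{1/q}.$$
It therefore suffices to prove $\mathbb E\|\bar\theta\|_1/k\le4^{-q}$, which gives regret at least $\Delta n/4$.

For a coordinate $j$ in one of the groups, let $E_j$ be the event that $\theta$ vanishes on that group. Let $P_{j,0}$ be the law of the observations given $E_j$, and $P_{j,\pm}$ their law given $\theta_j=\pm1$. Each sign has prior probability $1/(4w)$, so $\mathbb E|\bar\theta_j|=\mathrm{TV}(P_{j,+},P_{j,-})/(2w)$. By the triangle inequality,
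$$\frac{\mathbb E\|\bar\theta\|_1}k\le\frac1{2kw}\sum_{j}\sum_\pm\mathrm{TV}(P_{j,0},P_{j,\pm}).\tag{10}$$

*Information in one round.* Shifting the density $\phi^2$ by $s$ gives squared Hellinger distance
$$\tfrac12\|\phi-\phi(\cdot-s)\|_{L^2}^2\le\tfrac12s^2\|\phi'\|_{L^2}^2=\pi^2s^2/8.$$
So shifting $W_t$ by a vector $v$ gives at most $\pi^2\|v\|_2^2/8$. For an action $x\ne0$, replacing $\theta$ by $\theta\pm e_j$ changes the observation exactly as shifting $W_t$ by $\mp2\Delta(d/k)^{1/q}x_j\,x/\|x\|_2^2$ does. The two laws of the observation are therefore at squared Hellinger distance at most
$$5\Delta^2(d/k)^{2/q}\,x_j^2/\|x\|_2^2.$$
For $x=0$ the laws coincide, and we read the ratio as $0$.

*Conclusion.* The law of $\theta$ given $\theta_j=\pm1$ is the law of $\theta\pm e_j$ given $E_j$. Apply Lemma 13 to each pair $(\theta,\theta\pm e_j)$ and use convexity of $\mathrm{TV}$. For any $\lambda\in(0,1)$ this gives
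$$\mathrm{TV}(P_{j,0},P_{j,\pm})\le\sqrt{2\lambda}+\frac{5\Delta^2(d/k)^{2/q}}\lambda\,\mathbb E\Big[\sum_t\frac{x_{t,j}^2}{\|x_t\|_2^2}\,\Big|\,E_j\Big].$$
Since $\Pr(E_j)=1/2$, the conditional expectation is at most twice the unconditional one. The unconditional expectations sum over $j$ to at most $n$. As $kw\ge d/2$, the right side of (10) is at most
$$\sqrt{2\lambda}+\frac{20\Delta^2n}{\lambda d_k}.$$
For $\lambda=16^{-q}/8$, each of the two terms is at most $4^{-q}/2$. ∎

### C.2 Proof of Theorem 3

Let $c_0=8^{-q}/72$. Lemma 11 with sparsity $d$ and $n=T$ gives regret at least $c_0\min\{T,\sqrt{dT}\}$ against a comparator with no switch. This settles $S=1$.

For $S\ge2$, use $n'=\lfloor S/2\rfloor\ge S/3$ phases, and let $n=\lfloor T/n'\rfloor-1$. Since $T/n'\ge2$, we have $n\ge T/(3n')$. Each phase consists of an independent instance of Lemma 11, followed by one round with zero loss and zero comparator. Leftover rounds also have zero loss and zero comparator. The comparator switches at most $2n'-1\le S-1$ times, each time in at most $k$ coordinates.

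Earlier phases are independent of the current one, so Lemma 11 applies to each phase. The expected regret is at least
$$c_0n'\min\{n,\sqrt{d_kn}\}\ge\frac{c_0}3\min\{T,\sqrt{d_kST}\}.$$
The better of the two constructions gives at least $\frac{c_0}{3\sqrt2}\min\{T,\sqrt{(d+d_kS)T}\}$, and $72\cdot3\sqrt2<400$. By averaging, some fixed loss sequence and comparator attain this bound. ∎

## Appendix D. Lemmas Related to Concentration and Testing

The first lemma collects standard facts.

**Lemma 12.**

*(a) If $(\zeta_t)$ is tame and $t_1$ is fixed, then with probability at least $1-e^{-L}$, $\ \sum_{t=t_1}^{t_2}\zeta_t\le L$ for all $t_2\ge t_1$.*

*(b) A combination of tame sequences with nonnegative predictable weights of sum at most $1$ is tame.*

*(c) For independent $X_i\in[0,R]$, each of the inequalities $\sum_iX_i\le2\sum_i\mathbb EX_i+RL$ and $\sum_iX_i\ge\frac12\sum_i\mathbb EX_i-RL$ holds with probability at least $1-e^{-L}$.*

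*Proof.* Part (a) is Ville's inequality for the nonnegative supermartingale $\exp(\sum_t\zeta_t)$. Part (b) follows from convexity of the exponential. For (c), note that $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. So $(X_i-2\mathbb EX_i)/R$ and $(\frac12\mathbb EX_i-X_i)/R$ are tame, and (a) applies. ∎

The second is a weak form of the subadditivity of Hellinger distance for sequential observations (cf. Jayram, 2009). We include a short proof.

**Lemma 13.** *Let $P$ and $Q$ be laws of $(Y_1,\dots,Y_n)$ given by conditional kernels. Let $\mathsf h_t^2$, a function of $Y_1,\dots,Y_{t-1}$, be the squared Hellinger distance between their kernels in round $t$. Then for every $\lambda\in(0,1)$,*
$$\mathrm{TV}(P,Q)\le\sqrt{2\lambda}+\frac1\lambda\,\mathbb E_P\sum_t\mathsf h_t^2.$$

*Proof.* Let $Q'$ use the kernel of $Q$ in round $t$ if $\sum_{s\le t}\mathsf h_s^2\le\lambda$, and the kernel of $P$ otherwise. Along every path, the squared Hellinger distances between the kernels of $P$ and $Q'$ sum to at most $\lambda$. Induction on the number of rounds, conditioning on the first observation and using $(1-a)(1-(\lambda-a))\ge1-\lambda$ for $0\le a\le\lambda$, gives $\int\sqrt{dP\,dQ'}\ge1-\lambda$. Hence $\mathrm{TV}(P,Q')\le\sqrt{2\lambda}$.

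The laws $Q$ and $Q'$ agree on subsets of $E=\{\sum_t\mathsf h_t^2\le\lambda\}$. So for every event $A$,
$$P(A)-Q(A)\le P(A\cap E)-Q'(A\cap E)+P(E^c)\le\sqrt{2\lambda}+P(E^c).$$
Markov's inequality bounds $P(E^c)$ by $\mathbb E_P\sum_t\mathsf h_t^2/\lambda$. ∎
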